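# Power Law or Nothing: A Universal Sampling-Free Learner for Collaborative AUC Ranking under the Kesten–Stigum Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-Free Collaborative Metric Learning (SFCML) embeds users and items on a hypersphere and ranks each positive item against the whole catalog. We show that these two ingredients yield a universal learner for the resulting AUC objective. Consider any class of score matrices closed under copying and deleting users and items, and $s(M+N)$ interactions drawn from an arbitrary distribution over $M$ users and $N$ items. We prove that a single complexity measure of the class either decays as a power law or is identically maximal. In the first case, one semidefinite program, which does not know the class, returns randomized rankings with excess AUC $O(s^{-\beta})$ for a class-dependent $\beta>0$. In the second case, assuming the Kesten–Stigum conjecture, no polynomial-time learner can guarantee a constant advantage over random ranking at any fixed $s$, even when the class contains an almost perfect model. Under the same conjecture, the program is optimal up to an absolute constant for every nontrivial class that is also closed under thresholding. The first case includes every fixed neural architecture built from arithmetic, comparisons, exponentials and logarithms, without norm or margin conditions.

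## 1 Introduction

A recommendation system usually sees a handful of clicks from each user and no explicit dislikes. Learning from such data is known as *One-Class Collaborative Filtering* (OCCF) [1]. Its models include matrix factorization (MF) [2], *Collaborative Metric Learning* (CML) [3] and neural scoring functions [4]. Each has its own non-convex training procedure, and their relative merits are still debated [5].

Bao et al. [6] argued that negative sampling biases the CML objective. Their alternative, SFCML, uses all unobserved items and constrains the embeddings to a hypersphere, which turns training into AUC optimization. Their bound on the generalization gap is of order $\sqrt{d/n_i^+}$, averaged over users. Here $n_i^+$ counts the positives of user $i$, and the dimension satisfies $d\gtrsim\sqrt N$. The bound therefore requires histories that grow with the catalog. It also leaves open what AUC an efficient method can reach. This raises the following question:

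> ***Which recommendation models can be learned efficiently from a bounded number of interactions per user and item, and how many of them can a sampling-free hypersphere learner match?***

Under a standard conjecture about community detection, we show that it can match every class that is efficiently learnable at all, provided the class is closed under copying and deleting users and items.

The main difficulty is that statistical complexity does not decide the question. Some classes with two parameters per user and item are easy to learn in unlimited time and, under the conjecture, impossible to learn in polynomial time. We therefore introduce the *hidden gain* of a class. It measures how much the class can profit from interactions that look spectrally like uniform noise.

For classes with the above closure property, our contributions are as follows.

- **A dichotomy.** The hidden gain either decays polynomially or is identically one. A combinatorial condition decides which (Thm. 1). This result is unconditional.
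- **A computational lower bound.** Under the Kesten–Stigum conjecture, classes of the second kind cannot be learned even weakly from linearly many interactions. For nontrivial classes closed under thresholding, the hidden gain lower-bounds the excess AUC that a polynomial-time learner can guarantee, up to a constant (Thm. 2).
- **A universal learner.** One sampling-free hypersphere program has excess AUC bounded by the hidden gain plus $s^{-1/2}$, up to an absolute constant, for all classes simultaneously (Thm. 3). This result is unconditional.

The results concern AUC rather than top-$K$ accuracy for small $K$. The learner outputs randomized rankings that need not belong to the class. Its constants are large, and we make no claim of practical speed.

Sec. 2 reviews earlier work and Sec. 3 sets up the task. Sec. 4 presents the dichotomy and the lower bound, Sec. 5 the learner, and Sec. 6 examples. Sec. 7 concludes. The longer proofs are in the appendices.

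## 2 Prior Art

### 2.1 One-Class Collaborative Filtering

**Statistical guarantees.** Low-rank and Euclidean models have sample complexity nearly linear in their number of parameters [7], [8]. The margin setting is treated in [9]. Such bounds control an empirical risk minimizer but do not show how to find it. For arbitrary triplets, beating a random embedding is Unique-Games-hard [10].

**Convex guarantees.** Max-norm and related matrix classes admit efficient learners [11], [12], and [13] analyzes AUC surrogates for MF. These guarantees require a comparator of bounded norm or a prescribed decomposition. Our deviation estimate is the max-norm argument of [11]. The new point is to determine which classes, specified without any norm, this hypothesis space can match.

### 2.2 Learning without Negative Sampling

Whole-catalog training was developed for pointwise losses in [2] and for the pairwise CML loss in [6]. There the main task is to evaluate the loss quickly. Here the whole catalog also supplies a known reference measure, on which our duality argument relies.

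### 2.3 Computational Limits and Optimal Relaxations

Sample–time tradeoffs are known for particular problems, such as sparse halfspaces [14] and graphon estimation [15]. The closest results in spirit are Raghavendra's optimal relaxation for all constraint satisfaction problems [16] and the optimality of polynomial regression for agnostic learning under Gaussian marginals [17]. Both turn the failure of a relaxation into a hard instance, as we do. We know of no earlier characterization of this kind for collaborative ranking, and no earlier form of Thm. 1.

We borrow several techniques:

- duality between pseudorandomness and one-sided approximation [18];
- passage from discrepancy to eigenvalues through Grothendieck's inequality [19];
- sparse density increments [20] and fractional rectangle covers [21];
- regularity in bounded VC dimension [22];
- testing a learner on held-out edges [23].

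## 3 Preliminary

### 3.1 Task Definition

There are $M$ users and $N$ items, and we put $n=M+N$. The learner receives $m=sn$ independent interactions from an unknown distribution $P$ on $[M]\times[N]$, where $s\ge1$ is an integer. Their empirical distribution is $\hat P$.

For matrices, $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$, and $\operatorname{av}(X)$ is the average entry. Inequalities, positive parts, and products inside $\operatorname{av}$ are entrywise. A *rectangle* is a set of rows times a set of columns. We write $U$ for the uniform distribution on entries.

For a score matrix $f$, define

$$
a_f(i,j)=\frac1N\sum_{k=1}^N\Big(\mathbb 1[f_{ij}>f_{ik}]+\tfrac12\mathbb 1[f_{ij}=f_{ik}]\Big),\qquad \mathrm{AUC}_P(f)=\langle P,a_f\rangle. \tag{1}
$$

Thus every interaction is compared with the whole catalog. Suppose user $i$ interacts uniformly with $n_i^+$ positives. Her value in Eq. (1) is then $(1-n_i^+/N)\,\mathrm{AUC}_i+n_i^+/(2N)$, where $\mathrm{AUC}_i$ is the positive-versus-unobserved AUC of [6].

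A learner outputs an explicit mixture of rankings for each user. Averaging Eq. (1) over the mixture gives a matrix $A$ with entries in $[0,1]$ and row averages $1/2$. The learner's AUC is $\langle P,A\rangle$.

A learner **guarantees** a property on a family of distributions if, for fixed $s$, the property holds with probability $1-o(1)$ as $n\to\infty$, uniformly over the family.

### 3.2 Preference Model Classes

**Definition 1 (Model Class).** A *clone* of $f$ is a matrix $(f_{\phi(i)\psi(j)})_{ij}$, for arbitrary maps $\phi,\psi$ into its row and column sets. A *model class* $\mathcal H$ is a nonempty family of finite real matrices closed under cloning. Its *preference patterns* are

$$
\mathcal H^\circ=\big\{(\mathbb 1[f_{ij}>\tau_i])_{ij}:\ f\in\mathcal H,\ \tau_i\in\mathbb R\big\}.
$$

The class is *threshold-closed* if $\mathcal H^\circ\subseteq\mathcal H$. It is *nontrivial* if some member has a nonconstant row.

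Any model that computes a score from freely chosen user and item parameters defines a model class. The family $\mathcal H^\circ$ is also closed under cloning.

Let $\mathrm{OPT}_{\mathcal H}(P)$ be the largest AUC of an $M\times N$ member of $\mathcal H$. The *excess AUC* of a learner is $\mathrm{OPT}_{\mathcal H}(P)-\langle P,A\rangle$. We do not assume that $P$ is generated by the class.

## 4 Learnability Bounds for General Model Classes

We first state the hardness assumption and define the complexity measure. We then present its dichotomy and the consequences for efficient learners.

### 4.1 Basic Assumption

Let $Q$ be a symmetric $k\times k$ matrix with positive entries, all of whose rows have average $\kappa$. In the associated *stochastic block model*, each of $n$ vertices receives an independent uniform label in $[k]$. Vertices with labels $x,y$ are joined independently with probability $Q_{xy}/n$. Let $\rho$ be the second largest singular value of $Q/(k\kappa)$.

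**Assumption 1 (Kesten–Stigum Conjecture, Testing Form).** For every fixed $Q$ with $\kappa\rho^2<1$, no randomized polynomial-time test distinguishes this model from $G(n,\kappa/n)$ with both error probabilities tending to zero.

**Remark 1.** The threshold was predicted in [24]; see also [25]. The conjecture is unproved. It is supported by low-degree lower bounds for testing [26], including general $Q$ [27, Thm. 1.16], and for estimation [28].

### 4.2 The Hidden Gain

**Definition 2 (Hidden Gain).** For $\lambda\in(0,1]$, a $k_1\times k_2$ matrix $W$ is *$\lambda$-hidden* if $W\ge-1$, all its row and column sums vanish, and $\|W\|_{\rm op}\le\lambda\sqrt{k_1k_2}$. Set

$$
\Gamma_{\mathcal H}(\lambda)=\sup\big\{\operatorname{av}(WB):\ B\in\mathcal H^\circ,\ W\text{ is }\lambda\text{-hidden}\big\}, \tag{2}
$$

where $B$ and $W$ have the same, arbitrary, size.

The matrix $1+W$ is the density of an interaction distribution with uniform marginals and a weak spectrum. The quantity $\operatorname{av}(WB)$ is the extra probability that this distribution gives to $B$. Hence $\Gamma_{\mathcal H}$ is nondecreasing and takes values in $[0,1]$. We drop the subscript when the class is clear.

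**Example 1 (Affine Hashing).** For a prime $q$, index rows by $(a,b)\in\mathbb F_q^2$ and columns by $(x,y)\in\mathbb F_q^2$. Let $B_q=\mathbb 1[y=a+bx]$. Two distinct lines meet once or are parallel, so $B_qB_q^\top$ has a simple eigenvalue $q^2$, and its other eigenvalues are $q$ and $0$. Therefore $W=qB_q-1$ is $q^{-1/2}$-hidden, and $\operatorname{av}(WB_q)=1-1/q$.

### 4.3 Power Law or Nothing

**Theorem 1 (Dichotomy).** For every model class $\mathcal H$, the following are equivalent.

- **(i)** $\Gamma(\lambda)<1$ for some $\lambda\in(0,1]$.
- **(ii)** There is $c>0$ with the following property. For every $B\in\mathcal H^\circ$ with $\operatorname{av}(B)\le c$ and every distribution $P$ on the 1-entries of $B$, some rectangle $R$ satisfies $P(R)\ge4U(R)+c$.
- **(iii)** There is $\alpha>0$ such that $\Gamma(\lambda)\le16\lambda^\alpha$ for all $\lambda\in(0,1]$.

**Proof.** If (ii) fails, a density increment finds a sparse pattern that carries an almost uniform-looking distribution, which forces $\Gamma\equiv1$. If (ii) holds, it yields rectangle covers that can be refined geometrically. The details are in Appendix B.1. ∎

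Condition (ii) says that interactions supported on a sparse preference pattern must concentrate on some community. The theorem excludes all intermediate behavior. The hidden gain cannot decay logarithmically, and it cannot converge to a value strictly between zero and one.

### 4.4 Lower Bounds for Efficient Learners

**Theorem 2 (Computational Lower Bound).** Suppose Assum. 1 holds. Fix a model class $\mathcal H$ and $s\ge1$.

- **(a)** If $\Gamma\equiv1$, then for every $\delta\in(0,1/2)$, no polynomial-time learner guarantees AUC at least $1/2+\delta$ on the distributions with $\mathrm{OPT}_{\mathcal H}(P)\ge1-\delta$.
- **(b)** If $\mathcal H$ is nontrivial and threshold-closed, no polynomial-time learner guarantees excess AUC at most $\Gamma(s^{-1/2})/7$ on all distributions.

**Proof.** We turn a hidden matrix into a block model below the Kesten–Stigum threshold, and turn the learner into a test. See Appendix B.2. ∎

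### 4.5 Summary and Discussion

Thm. 2 applies even to learners designed for one particular class. It remains to show that hidden distributions are the only obstruction. We do so with a learner that uses no information about the class.

## 5 A Universal Sampling-Free Learner

### 5.1 The Objective Function

Let $\|X\|_{\max}$ be the least $r$ for which

$$
X_{ij}=\boldsymbol e_{u_i}^\top\boldsymbol e_{v_j},\qquad \|\boldsymbol e_{u_i}\|^2=\|\boldsymbol e_{v_j}\|^2=r,
$$

for some embeddings of unrestricted dimension. This is the hypersphere constraint of [6], and the resulting quantity is the usual max-norm [11].

We fit one embedding for each list length $K\in[N]$. Each pays a hinge loss on the observed interactions and has a score budget over all items. With $\eta=10/\sqrt s$, the program is

$$
\begin{aligned}
\min_{X^1,\dots,X^N,\ \zeta\ge0}\quad &J=\zeta+\frac1N\sum_{K=1}^N\Big(\langle\hat P,(1-X^K)_+\rangle+\eta\|X^K\|_{\max}\Big)\\
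\text{s.t.}\quad &X^K\ge0,\qquad \sum_{j=1}^NX^K_{ij}\le K+\zeta N\quad\text{for all }i,K.
\end{aligned} \tag{3}
$$

This is a strictly feasible semidefinite program in the Gram matrices. Its value is at most one, so its variables can be bounded polynomially. A feasible point within $s^{-1/2}$ of the optimum can therefore be found in time polynomial in $n$ and $s$.

### 5.2 Rounding and Algorithm

Put $w_t=(N-t+\frac12)/N$, the value that Eq. (1) assigns to position $t$.

**Proposition 1.** For a feasible point of Eq. (3), let $S=\frac1N\sum_K\min(X^K,1)$. One can find in polynomial time mixtures of rankings whose matrix satisfies $A\ge S-\zeta-\frac1{2N}$.

**Proof.** For any user $i$ and any set $T$ of $k$ items,

$$
\sum_{j\in T}S_{ij}\le\frac1N\sum_K\min(k,K+\zeta N)\le\frac1N\sum_K\min(k,K)+\zeta k=\sum_{t\le k}w_t+\Big(\zeta+\frac1{2N}\Big)k.
$$

The second inequality holds because only the terms with $K<k$ change. Thus each row of $S-\zeta-\frac1{2N}$ is weakly submajorized by $w$. It is therefore entrywise at most $Dw$ for some doubly stochastic matrix $D$ [29]. Linear programming finds $D$, and Birkhoff's decomposition writes it as a mixture of permutations. ∎

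**Algorithm 1: Universal Sampling-Free Learner**

1. Compute $\hat P$ from the interactions.
2. Solve Eq. (3) to additive accuracy $s^{-1/2}$.
3. Return the rankings given by Prop. 1.

### 5.3 Generalization Bound and Optimality

**Theorem 3 (Universal Generalization Bound).** There is an absolute constant $C_0$ with the following property. For all $M,N,s$ and $P$, with probability at least $1-e^{-2n}$, the output $A$ of Alg. 1 satisfies

$$
\mathrm{OPT}_{\mathcal H}(P)-\langle P,A\rangle\le C_0\big(\Gamma_{\mathcal H}(s^{-1/2})+s^{-1/2}\big) \tag{4}
$$

simultaneously for all model classes $\mathcal H$.

**Proof.** By duality, each preference pattern lies below a matrix of controlled max-norm whose row averages are only slightly larger. These matrices give a feasible point of Eq. (3). See Appendix B.3. ∎

**Corollary 1 (Characterization and Optimality).** Under Assum. 1, the following are equivalent for every model class $\mathcal H$.

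1. For some $s$ and $\delta\in(0,1/2)$, some polynomial-time learner guarantees AUC at least $1/2+\delta$ whenever $\mathrm{OPT}_{\mathcal H}(P)\ge1-\delta$.
2. The conditions of Thm. 1 hold.
3. For some $C,\beta>0$ and every $s$, Alg. 1 guarantees excess AUC at most $Cs^{-\beta}$ on all distributions.

Moreover, let $\mathcal H$ be nontrivial and threshold-closed. If some polynomial-time learner guarantees excess AUC at most $\varepsilon$ on all distributions at a given $s$, then Alg. 1 guarantees at most $35C_0\varepsilon$ at the same $s$.

**Proof.** Thm. 2(a) gives $1\Rightarrow2$. Thms. 1 and 3 give $2\Rightarrow3$. For $3\Rightarrow1$, take $\delta=1/8$ and $s$ large.

For a nontrivial class, $\mathcal H^\circ$ contains $\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$. The choice $W=\lambda\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ gives $\Gamma(\lambda)\ge\lambda/4$. The right side of Eq. (4) is therefore at most $5C_0\Gamma(s^{-1/2})$, while Thm. 2(b) gives $\varepsilon>\Gamma(s^{-1/2})/7$. ∎

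**Remark 2 (The Objective Matters).** Thm. 3 is unlikely to extend to accuracy under an arbitrary negative sampler, by an argument in the style of [14]. Give each user a bit $a_i$, and give the items in two groups bits $y_j$ and $z_k$. Use the scores $a_i\oplus y_j$ and $z_k+1/2$. Patterns of this class have at most four distinct columns, so $\Gamma(\lambda)\le4\lambda$.

Convert an equation $a_i\oplus y_j\oplus z_k=t$ into a triplet that prefers $j$ if $t=1$ and $k$ if $t=0$. For random bits, the scores satisfy a $3/4-o(1)$ fraction of the noiseless triplets. For random $t$, every ranking has test accuracy $1/2$. A learner with arbitrarily small excess error from $O(n)$ triplets would thus distinguish noisy planted 3-XOR from random equations at linear density, which is believed to be hard.

## 6 Case Studies

By Thm. 1, a power law follows from any bound on the hidden gain that is strictly below one. This makes examples short to verify.

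### 6.1 Fixed Architectures

**Corollary 2.** Let $F:\mathbb R^a\times\mathbb R^b\to\mathbb R$ be given by a fixed finite expression in arithmetic operations, comparisons, exponentials and logarithms. Let $\mathcal H$ consist of all matrices $F(\boldsymbol e_{u_i},\boldsymbol e_{v_j})$. Unconditionally, Alg. 1 guarantees excess AUC at most $Cs^{-\beta}$, where $C,\beta>0$ depend only on $F$.

**Proof.** The relation $F(u,v)>\tau$ between $(u,\tau)$ and $v$ is definable in the real exponential field, which is o-minimal [30]. Such relations have the strong Erdős–Hajnal property [31]: for some $\delta>0$, any two finite sets contain subsets of relative size at least $\delta$ on which the relation is constant. A dummy coordinate extends this to repeated parameters.

So every $B\in\mathcal H^\circ$ is constant on a rectangle $R$ with $U(R)\ge\delta^2$. Let $W$ be $\lambda$-hidden. If $B=1$ on $R$, then $\operatorname{av}(WB)\le1-\operatorname{av}(B)\le1-\delta^2$. If $B=0$ on $R$, then

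$$
\operatorname{av}(WB)\le1-\operatorname{av}((1+W)\mathbb 1_R)\le1-\delta^2+\lambda.
$$

Hence $\Gamma(\delta^2/2)<1$, and Thms. 1 and 3 apply. ∎

Shared weights can be appended to every user's parameters. The corollary therefore covers MF and CML in fixed dimension, and fixed-size networks with ReLU, sigmoid or softmax units, with arbitrary real weights. For these classes, the decay of $\Gamma$ can also be derived from the regularity lemma of [31].

### 6.2 Margins in Unbounded Dimension

Fix $\gamma\in(0,1]$. Consider the binary matrices $B$ for which there are unit embeddings and thresholds $\tau_i\in[-2,1]$ such that $X_{ij}=\boldsymbol e_{u_i}^\top\boldsymbol e_{v_j}-\tau_i$ is at least $\gamma$ on the ones and at most $0$ on the zeros. This class is threshold-closed, and $\|X\|_{\max}\le3$.

Suppose $W$ is $\lambda$-hidden and $\operatorname{av}(WB)\ge1-\delta$. Then $\operatorname{av}(B)\le\delta$ and $\operatorname{av}((1+W)B)\ge1-\delta$, so

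$$
\gamma-7\delta\le\operatorname{av}(WX)\le\lambda\|X\|_{\max}\le3\lambda.
$$

Thus $\Gamma(\gamma/6)\le1-\gamma/14$. Alg. 1 has a power-law rate for this class, and under Assum. 1 that rate is optimal in polynomial time up to an absolute constant.

### 6.3 A Class That Is Only Statistically Learnable

Let $\mathcal H_q$ be the clones of $B_q$ from Example 1. On $m$ entries, these realize at most $\binom{2m+2n}{2n}$ patterns, by the zero-pattern bound of [32] for $m$ quadratics in $2n$ variables. Their VC dimension as sets of entries is therefore $O(n)$. For binary $B$,

$$
a_B(i,j)=\tfrac12+\tfrac12\Big(B_{ij}-\frac1N\sum_kB_{ik}\Big). \tag{5}
$$

The VC inequality then gives expected excess AUC $O(s^{-1/2})$ for empirical maximization, uniformly in $q$. On the other hand, $\bigcup_q\mathcal H_q$ has $\Gamma\equiv1$. Under Assum. 1, the proof of Thm. 2(a) gives, for each $s$ and $\delta$, a single prime $q$ for which efficient weak learning fails.

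## 7 Conclusion

For classes closed under cloning, the hidden gain either decays polynomially or stays maximal. Under the Kesten–Stigum conjecture, this characterizes the classes whose AUC can be learned in polynomial time from linearly many interactions. One sampling-free hypersphere program learns all of them. Two questions remain open here: constant-factor optimality without threshold closure, and a corresponding characterization for top-$K$ accuracy when $K=o(N)$.

## Appendix A: Preliminary Lemmas

### A.1 Known Tools

Write $\|E\|^*=\max\{\langle E,X\rangle:\|X\|_{\max}\le1\}$ and $\|x\|_p^2=\sum_ip_ix_i^2$ for a probability vector $p$.

**Lemma 1 (Grothendieck's Inequality and Factorization [33]).** For every real matrix $E$,

$$
\|E\|^*\le1.783\max_{x,y\text{ sign vectors}}x^\top Ey.
$$

There are also probability vectors $p,q$ such that $|x^\top Ey|\le\|E\|^*\|x\|_p\|y\|_q$ for all real $x,y$.

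**Lemma 2 (Haussler [34]).** A family of binary vectors with VC dimension at most $v$ has an $\epsilon$-net, in normalized Hamming distance, of size at most $e(v+1)(2e/\epsilon)^v$.

**Lemma 3 (Max-Norm Deviation, after [11]).** With probability at least $1-e^{-2n}$, every matrix $Y$ satisfies

$$
|\langle\hat P-P,Y_+\rangle|\le\eta\|Y\|_{\max}.
$$

**Proof.** By homogeneity, it suffices to bound the supremum $\Phi$ over $\|Y\|_{\max}\le1$. Symmetrization and contraction [35] each cost a factor of two. Lem. 1 and the maximal inequality for the $2^n$ pairs of sign vectors then give

$$
\mathbb E\Phi\le4\cdot1.783\sqrt{2n\ln2/m}<9/\sqrt s.
$$

Changing one interaction changes $\Phi$ by at most $1/m$. By McDiarmid's inequality, $\Phi$ exceeds its mean by $1/\sqrt s$ with probability at most $e^{-2n}$. ∎

### A.2 Producing Hidden Matrices

The next lemma is used in both Thm. 1 and Thm. 3.

**Lemma 4.** Let $B\in\mathcal H^\circ$, $\theta\in(0,1/4]$ and $\lambda\in(0,1]$. Let $\mu,\nu$ be probability vectors on the rows and columns of $B$. If $E\ge-\mu\nu^\top$ and $\|E\|^*\le\theta\lambda$, then

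$$
(1-2\theta)^2\langle E,B\rangle\le(1+2\theta)\Gamma(\lambda)+7\lambda/\theta^2.
$$

**Proof.** **Step 1 (reweighting).** Take $p,q$ from Lem. 1. Choose strictly positive rational probability vectors

$$
p'\ge(1-2\theta)\mu+\theta p,\qquad q'\ge(1-2\theta)\nu+\theta q.
$$

They exist because each right side has total mass $1-\theta$. Put $V_{ij}=(1-2\theta)^2E_{ij}/(p'_iq'_j)$. Then $V\ge-1$, and

$$
\Big|\sum_{ij}p'_iq'_jx_iV_{ij}y_j\Big|\le\theta\lambda\|x\|_p\|y\|_q\le\lambda\|x\|_{p'}\|y\|_{q'}.
$$

Clone the rows and columns of $V$ and $B$ with multiplicities proportional to $p'$ and $q'$, and keep the same names. The resulting $k_1\times k_2$ matrices satisfy $B\in\mathcal H^\circ$ and $\|V\|_{\rm op}\le\lambda\sqrt{k_1k_2}$. The quantity to be bounded is now $\operatorname{av}(VB)$.

**Step 2 (trimming).** The row averages $r_i$ of $V$ have mean square at most $\lambda^2$. Call a row *bad* if $r_i>\theta$. At most a $\lambda^2/\theta^2$ fraction of the rows are bad, and

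$$
\frac1{k_1}\sum_{i\text{ bad}}(1+r_i)\le2\lambda^2/\theta^2.
$$

Define bad columns in the same way. Let $V'$ be $V$ with all bad rows and columns set to zero. Since $VB\le1+V$ entrywise and $1+V\ge0$,

$$
\operatorname{av}(VB)\le\operatorname{av}(V'B)+4\lambda^2/\theta^2.
$$

The operator norm has not increased. Each erased entry was at least $-1$, so all row and column averages of $V'$ are at most $\theta+\lambda^2/\theta^2$.

**Step 3 (centering).** Obtain $V''$ from $V'$ by subtracting the row and column averages and adding back the overall average. This multiplies $V'$ by an orthogonal projection on each side, so the operator norm again does not increase. Each of the three corrections has mean absolute value at most $\lambda$. Hence $\operatorname{av}(V'B)\le\operatorname{av}(V''B)+3\lambda$.

We have $V''\ge-t$ for $t=1+2\theta+2\lambda^2/\theta^2+\lambda$. Thus $V''/t$ is $\lambda$-hidden. Using $\Gamma\le1$,

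$$
\operatorname{av}(VB)\le t\,\Gamma(\lambda)+3\lambda+4\lambda^2/\theta^2\le(1+2\theta)\Gamma(\lambda)+4\lambda+6\lambda^2/\theta^2.
$$

The last two terms sum to at most $7\lambda/\theta^2$. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Proof of Theorem 1

The implication (iii) ⇒ (i) is immediate.

**(i) ⇒ (ii).** Suppose (ii) fails. We show that $\Gamma\equiv1$.

Fix $\delta\in(0,1)$. Let $L$ be the least integer with $(1+\delta)^L>5$, and put $c=(\delta/8)^{L+1}$. There are $B\in\mathcal H^\circ$ with $\operatorname{av}(B)\le c$ and a distribution $P$ on its 1-entries such that

$$
P(R)<4U(R)+c\quad\text{for every rectangle }R. \tag{6}
$$

**Step 1 (density increment).** Starting with the full rectangle $R_0$, we construct nested rectangles satisfying

$$
U(R_l)\ge(\delta/8)^l,\qquad P(R_l)\ge(1+\delta)^lU(R_l). \tag{7}
$$

Suppose $l<L$ and some rectangle $R'\subseteq R_l$ has $P(R'\mid R_l)>U(R'\mid R_l)+\delta$. Set $R_{l+1}=R'$. The ratio $P/U$ grows by a factor of at least $1+\delta$. Moreover, Eq. (6) gives

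$$
4U(R')+c>P(R')>\delta P(R_l)\ge\delta U(R_l).
$$

Since $c\le\delta U(R_l)/8$, we get $U(R')\ge\delta U(R_l)/8$. So Eq. (7) is preserved.

The process cannot reach $l=L$. There Eq. (7) would give $P(R_L)>5U(R_L)$ and $U(R_L)\ge c$, contradicting Eq. (6). It therefore stops at some rectangle $R$. On $R$, the density of $B$ is at most $c/U(R)\le\delta$.

**Step 2 (passing to the spectrum).** Restrict $B$ to $R$, and put $E=P(\cdot\mid R)-U(\cdot\mid R)$. The sum of $E$ over any rectangle is at most $\delta$. It is also at least $-2\delta$, because $E$ sums to zero and the complement of a rectangle is a disjoint union of two rectangles. Hence $x^\top Ey\le6\delta$ for sign vectors, and Lem. 1 gives $\|E\|^*\le11\delta$. In addition, $\langle E,B\rangle\ge1-\delta$.

Given $\theta$ and $\lambda$, take $\delta=\theta\lambda/11$. Lem. 4, with uniform $\mu$ and $\nu$, yields

$$
(1-2\theta)^2(1-\theta\lambda/11)\le(1+2\theta)\Gamma(\lambda)+7\lambda/\theta^2.
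$$

Let $\lambda\to0$ and then $\theta\to0$. We obtain $\Gamma(0+)\ge1$, so $\Gamma\equiv1$ by monotonicity.

**(ii) ⇒ (iii).** Decreasing $c$ preserves (ii), so assume $c\le1/2$. A *cover* of $B$ is a matrix $X=\sum_Rz_R\mathbb 1_R\ge B$, where the sum is over rectangles and $z_R\ge0$. Its *weight* is $\sum_Rz_R$.

If $W$ is $\lambda$-hidden, then $|\operatorname{av}(W\mathbb 1_R)|\le\lambda$ for every rectangle. Since $W\ge-1$ and $X\ge B$,

$$
\operatorname{av}(WB)=\operatorname{av}(WX)-\operatorname{av}(W(X-B))\le\lambda\cdot\operatorname{weight}(X)+\operatorname{av}(X-B). \tag{8}
$$

We construct covers that make the right side small.

**Step 1 (one level).** We claim that every $B\in\mathcal H^\circ$ has a cover with

$$
\operatorname{weight}(X)\le1/c,\qquad \operatorname{av}(X)\le\tfrac14+\operatorname{av}(B)/c. \tag{9}
$$

If $B=0$, take $X=0$. If $\operatorname{av}(B)>c$, take $X=1$. Otherwise, (ii) and the minimax theorem give a distribution $\pi$ on rectangles such that every 1-entry $(i,j)$ satisfies

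$$
\pi\{R:(i,j)\in R\}\ge4\,\mathbb E_\pi U(R)+c.
$$

Then $X=\mathbb E_\pi\mathbb 1_R/(4\,\mathbb E_\pi U(R)+c)$ is a cover satisfying Eq. (9).

**Step 2 (iteration).** Fix $B\in\mathcal H^\circ$ and a rectangle $R$. Start with $X_0^R=\mathbb 1_R$. Obtain $X_{l+1}^R$ by replacing each rectangle of $X_l^R$ with the Step 1 cover of the corresponding submatrix of $B$. This is allowed because $\mathcal H^\circ$ is closed under taking submatrices.

Each $X_l^R$ is supported on $R$, covers the ones of $B$ in $R$, and has weight at most $c^{-l}$. In particular, its entries are at most $c^{-l}$. With averages taken over the full matrix, Eq. (9) gives

$$
\operatorname{av}(X_{l+1}^R)\le\tfrac14\operatorname{av}(X_l^R)+c^{-1}\operatorname{av}(BX_l^R)\le\tfrac14\operatorname{av}(X_l^R)+c^{-(l+1)}\operatorname{av}(B\mathbb 1_R).
$$

By induction,

$$
\operatorname{av}(X_l^R)\le4^{-l}U(R)+l\,c^{-l}\operatorname{av}(B\mathbb 1_R). \tag{10}
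$$

**Step 3 (bounded VC dimension).** The row families of the matrices in $\mathcal H^\circ$ have VC dimension bounded by some constant $v$. Otherwise, cloning would produce every binary matrix, including $B_q$ from Example 1. That matrix has density $1/q$, and the uniform distribution $P$ on its ones satisfies $P(R)\le U(R)+q^{-1/2}$ for every rectangle. This contradicts (ii) for large $q$.

**Step 4 (combining).** Fix $l\ge1$ and put $\epsilon=(c/8)^l$. By Lem. 2, the rows of $B$ split into at most $T=e(v+1)(2e/\epsilon)^v$ groups, each within distance $\epsilon$ of a representative row. For group $g$, let $R_g^1$ and $R_g^0$ be the products of its rows with the ones and the zeros of its representative. These rectangles partition the matrix. Define the cover

$$
X=\sum_g\mathbb 1_{R_g^1}+\sum_gX_l^{R_g^0}.
$$

The zeros of $B$ in the rectangles $R_g^1$ and its ones in the rectangles $R_g^0$ have total measure at most $\epsilon$. Thus Eq. (10) gives

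$$
\operatorname{av}(X-B)\le\epsilon+4^{-l}+l\,c^{-l}\epsilon\le3\cdot4^{-l}.
$$

The weight of $X$ is at most $2Tc^{-l}\le D^l$, where $D=2e(v+1)(16e/c)^v/c$. By Eq. (8),

$$
\Gamma(\lambda)\le\lambda D^l+3\cdot4^{-l}.
$$

This also holds trivially for $l=0$. Choose $l=\lfloor\ln(1/\lambda)/\ln(4D)\rfloor$. Then $\lambda D^l\le4^{-l}$, so $\Gamma(\lambda)\le4^{1-l}\le16\lambda^\alpha$ with $\alpha=\ln4/\ln(4D)$. ∎

### B.2 Proof of Theorem 2

**Lemma 5 (From Learning to Testing).** Suppose Assum. 1 holds. Let $f$ and $W$ be $k_1\times k_2$ matrices, where $W$ is $\lambda$-hidden, all entries of $W$ exceed $-1$, and $5s\lambda^2<1$. Put $g=\operatorname{av}(Wa_f)$ and fix $\delta>0$. No polynomial-time learner guarantees AUC at least $1/2+\delta$ on the distributions for which some clone of $f$ has AUC at least $1/2+g-\delta$.

**Proof.** Suppose such a learner exists.

**Step 1 (the block model).** Use labels $(a,b)\in[k_1]\times[k_2]$. Put $\kappa=5s$ and

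$$
Q_{(a,b),(a',b')}=\kappa(1+W_{ab'})(1+W_{a'b}).
$$

This matrix is symmetric and positive, with row averages $\kappa$. Up to a permutation of columns, $Q/(\kappa k_1k_2)$ equals $Z\otimes Z^\top$, where $Z=(1+W)/\sqrt{k_1k_2}$. Since $W$ has zero row and column sums, $Z$ has one singular value equal to $1$, and all others are at most $\lambda$. Hence $\rho\le\lambda$ and $\kappa\rho^2<1$.

**Step 2 (the test).** Given a graph, call its first $\lfloor n/2\rfloor$ vertices users and the rest items. Put the $T$ user–item edges in uniformly random order. Under either hypothesis, $T/n\to5s/4$ in probability. So with probability $1-o(1)$,

$$
sn+\lceil n/5\rceil\le T\le2sn.
$$

Give the first $sn$ edges to the learner and obtain $A$. Declare "block model" if the average of $A$ over the next $\lceil n/5\rceil$ edges exceeds $1/2+\delta/2$.

**Step 3 (comparison with independent interactions).** Condition on the labels and on a value of $T$ in the above range. Let $p_{ij}$ be the edge probabilities, and let $P(i,j)$ be proportional to $p_{ij}/(1-p_{ij})$. The ordered edges have exactly the law of $T$ independent draws from $P$, conditioned on being distinct.

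Since $\max P=O(n^{-2})$ and $T=O(n)$, distinctness has probability at least $\prod_{t<T}(1-t\max P)$, which is bounded away from zero. Therefore any event of probability $1-o(1)$ for independent draws also has probability $1-o(1)$ for the ordered edges. It suffices to analyze independent draws.

**Step 4 (correctness).** Under $G(n,\kappa/n)$, the distribution $P$ is uniform, so $\langle P,A\rangle=1/2$ for every output $A$.

Under the block model, write $(a_i,b_i)$ for the label of user $i$ and $(a'_j,b'_j)$ for that of item $j$. The label frequencies on both sides converge to uniform. Hence the AUC of the clone $(f_{a_ib'_j})_{ij}$ converges in probability to

$$
\mathbb E\big[(1+W_{ab'})(1+W_{a'b})\,a_f(a,b')\big]=\tfrac12+g,
$$

where $a,b,a',b'$ are independent and uniform. The learner therefore has $\langle P,A\rangle\ge1/2+\delta$ with probability $1-o(1)$.

In both cases, Hoeffding's inequality shows that the held-out average is within $\delta/4$ of $\langle P,A\rangle$ with probability $1-o(1)$. Both error probabilities tend to zero, contradicting Assum. 1. ∎

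**Proof of part (a).** Put $\delta'=\delta/3$ and $\lambda=1/(3\sqrt s)$. Since $\Gamma(\lambda)=1$, there are $f\in\mathcal H$, a preference pattern $B$ of $f$, and a $\lambda$-hidden $W$ with $\operatorname{av}(WB)\ge1-\delta'$.

Let $b_i$ be the average of row $i$ of $B$. In each row, $f$ ranks the ones of $B$ strictly above its zeros, so $a_f(i,j)\ge B_{ij}-b_i$. Since $1+W\ge0$ has row averages one,

$$
\tfrac12+\operatorname{av}(Wa_f)\ge\operatorname{av}((1+W)B)-\operatorname{av}(B)\ge1-\delta'.
$$

Apply Lem. 5 to $f$, $(1-\delta')W$ and $\delta'$. Here $g\ge1/2-2\delta'$, so every distribution in that lemma has $\mathrm{OPT}_{\mathcal H}(P)\ge1-\delta$. No efficient learner guarantees even AUC $1/2+\delta'$ on these distributions.

**Proof of part (b).** Put $\lambda=s^{-1/2}$. Nontriviality gives $\Gamma(\lambda)\ge\lambda/4>0$, by the $2\times2$ example in Sec. 5.3. Choose $B\in\mathcal H^\circ\subseteq\mathcal H$ and a $\lambda$-hidden $W$ with $\operatorname{av}(WB)>6\Gamma(\lambda)/7$.

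The matrix $W/3$ is $(\lambda/3)$-hidden and meets the requirements of Lem. 5. By Eq. (5),

$$
g=\operatorname{av}\big((W/3)\,a_B\big)=\operatorname{av}(WB)/6>\Gamma(\lambda)/7.
$$

Put $\delta=(g-\Gamma(\lambda)/7)/2$. A learner with excess at most $\Gamma(\lambda)/7$ would have AUC at least $1/2+\delta$ whenever a clone of $B$ has AUC at least $1/2+g-\delta$. This contradicts Lem. 5. ∎

### B.3 Proof of Theorem 3

Work on the event of Lem. 3, which does not depend on the class. Fix $\mathcal H$ and an $M\times N$ matrix $f\in\mathcal H$. Put

$$
\lambda=s^{-1/2},\qquad \Delta=6\Gamma(\lambda)+448\lambda.
$$

**Step 1 (one-sided approximation).** We claim that every $M\times N$ pattern $B\in\mathcal H^\circ$ has a matrix $X\ge B$ with

$$
\max_i\frac1N\sum_j(X-B)_{ij}+\frac\lambda4\|X\|_{\max}\le\Delta. \tag{11}
$$

Let $\nu$ be uniform on the items, and write $X=B+Y$. The minimum of the left side is attained and equals

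$$
\min_{Y\ge0}\ \max_{\mu,\ \|E\|^*\le\lambda/4}\ \langle\mu\nu^\top,Y\rangle+\langle E,B+Y\rangle,
$$

where $\mu$ ranges over probability vectors on the users. The expression is affine in each player's variables, and the maximization domain is convex and compact. We may therefore exchange the two operations.

The infimum over $Y$ is $\langle E,B\rangle$ if $E\ge-\mu\nu^\top$, and $-\infty$ otherwise. In the first case, Lem. 4 with $\theta=1/4$ gives $\langle E,B\rangle\le\Delta$. This proves Eq. (11).

**Step 2 (a feasible point).** Let $T^K_{ij}$ be the probability that $j$ is among the top $K$ items in row $i$ of $f$, with ties broken uniformly. Then

$$
\sum_jT^K_{ij}=K,\qquad \frac1N\sum_KT^K=a_f+\frac1{2N}.
$$

Each row of $T^K$ is a convex combination of two thresholdings of the corresponding row of $f$. Choosing between them independently in each row writes $T^K$ as a convex combination of members of $\mathcal H^\circ$. Averaging the matrices from Step 1 gives $X^K\ge T^K$ with

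$$
\sum_jX^K_{ij}\le K+\Delta N,\qquad \|X^K\|_{\max}\le4\Delta/\lambda.
$$

Thus $(X^1,\dots,X^N,\Delta)$ is feasible for Eq. (3), and $(1-X^K)_+\le1-T^K$.

**Step 3 (comparison).** The all-ones matrix has max-norm one. So Lem. 3 gives, for every $X$,

$$
|\langle\hat P-P,(1-X)_+\rangle|\le\eta(1+\|X\|_{\max}). \tag{12}
$$

Since $\eta=10\lambda$, the point from Step 2 has objective value

$$
J\le\Delta+1-\frac1{2N}-\mathrm{AUC}_P(f)+\eta+2\eta\cdot\frac{4\Delta}\lambda
=1-\frac1{2N}-\mathrm{AUC}_P(f)+81\Delta+10\lambda.
$$

The solution $(\hat X^1,\dots,\hat X^N,\hat\zeta)$ found by Alg. 1 has objective value $\hat J\le J+\lambda$. Using Prop. 1, the identity $\min(x,1)=1-(1-x)_+$, and Eq. (12), we obtain

$$
\begin{aligned}
\langle P,A\rangle&\ge1-\frac1{2N}-\hat\zeta-\frac1N\sum_K\langle P,(1-\hat X^K)_+\rangle\\
&\ge1-\frac1{2N}-\hat J-\eta\\
&\ge\mathrm{AUC}_P(f)-81\Delta-21\lambda.
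\end{aligned}
$$

Maximizing over $f$ proves Eq. (4) with $C_0=40000$. ∎
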